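\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=black]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathbf 1}

\title{A Rate--Distortion Law for Decomposed Training\\ of Quantized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we determine what can be certified about a quantized neural network by solving small batches exactly and forcing the solutions to agree on moments of the weights. Li et al.\ proposed this decomposition to bring global training within reach of Ising machines of single-sample size. We prove two sharp limits for fully connected ReLU networks of large constant depth with $P$ parameters and $n$ parameter bits. With single samples and two classes, the lower bound is zero on \emph{every} dataset up to order $(1-\varepsilon)P$, although it is exact at order $P$. With batches of size $b$, $K$ classes and any order up to a constant fraction of $n$, the largest bound attained on any labelling is, within $\varepsilon$, Shannon's distortion--rate function at rate $n/b$. Random labels attain this value with no consensus at all. In particular, on every dataset with distinct binary inputs, up to a stretched-exponential size, the bound is exactly zero until one batch holds $(1-\varepsilon)n/\log_2K$ samples. Below this threshold an optimal consensus point is independent of the labels, and branch-and-bound needs $2^{\Omega(n)}$ nodes to prove any positive bound. For high-entropy data the same threshold holds for arbitrary consensus statistics of stretched-exponential dimension. The proofs show that a network can fill nearly all of its bits with labels while every set of a small constant fraction of its weights reveals nothing about them.
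\end{abstract}

\section{Introduction}

Training a quantized neural network is a finite optimization problem, so one can ask for a global optimum together with a certificate. Li et al.~\cite{li} encode this problem exactly as a completely positive program, using Burer's theorem~\cite{burer}, and delegate its combinatorial part to an Ising machine. The obstacle is size. For $n$ parameter bits and $N$ samples, their encoding uses on the order of $Nn$ spins.

Their remedy is Decomposed Lower-Bound Optimization (DLBO). Each sample receives its own copy of the parameters and is convexified exactly. The copies must then agree on all moments of order at most $r$. Every oracle call has single-sample size and $r$-body interactions. The bounds increase with $r$ and are exact at full order, and at order two Li et al.\ observe the relaxed loss falling close to zero within a few iterations. The scheme belongs to the family of dual decomposition methods for stochastic integer programs~\cite{rw,cs,cdx}.

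Whether this makes global training both provable and scalable depends on a question left open in~\cite{li}: how good is the bound before the last level? If order two is too weak, one could raise the order, put more samples in each call, branch on weights, or share different statistics. NP-hardness does not decide whether any of these steps works, because the method is granted an oracle for an NP-hard problem. A hard example would not decide it either, since it says little about the data at hand.

We answer the question with unconditional bounds that hold for all labels and for ideal hardware. Supplementary Section~\ref{s:related} compares them with earlier work and credits the ideas used. The contributions are the following.
\begin{itemize}
\item \emph{The order needed by single-sample decomposition}: on every two-class dataset, the hierarchy for a deep ReLU network stays at zero for all but an $\varepsilon$ fraction of its levels (Theorem~\ref{t:order}).
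\item \emph{An asymptotically exact law for every batch size}: up to an order linear in $n$, the best possible bound is the distortion--rate function at $n/b$ (Theorem~\ref{t:law}, the main result). This fixes, with its leading constant, the batch size at which certification can begin. Branching does not remove the barrier (Corollary~\ref{c:branch}).
\item \emph{Other statistics and other architectures}: the threshold persists for arbitrary consensus statistics chosen before the sample is drawn (Theorem~\ref{t:any}). At any fixed order, the single-sample bound also vanishes for sufficiently wide one-bit networks with one hidden layer (Proposition~\ref{p:shallow}).
\end{itemize}

\section{Results}

\subsection{Framework overview}

Fix a codebook $Q$ of $q\ge3$ consecutive integers containing $-1,0,1$. This includes ternary weights and signed integers of two or more bits. The network $f_\theta$ has $d\le W$ inputs, $L$ fully connected hidden ReLU layers of width $W$, and one affine output. Its $P$ weights and biases range over $\Theta=Q^P$, and its description length is
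\[
n=P\log_2q,\qquad\text{where}\quad (L-1)W^2\le P\le (LW+1)(W+1).
\]
Labels lie in $\{0,\dots,K-1\}$ for a fixed $K\ge2$. For a nonempty set $S\subseteq[N]$ of samples, put
\[
\cR_S(\theta)=\frac1{|S|}\sum_{s\in S}\min\{1,|f_\theta(x_s)-y_s|\},
\qquad p^\star=\min_\theta\cR_{[N]}(\theta).
\]
This loss is continuous and piecewise linear, as required in~\cite{li}. On binary inputs it is the classification error. Throughout, $L$ is fixed and $W$ is large, so $W^2$ is proportional to $n$. Constants may depend on $q$ and $K$.

For distributions on $\Theta$, write $\mu\sim_r\mu'$ if every set of at most $r$ parameters has the same joint law under both. Given a family of batches $S$ with probability weights $p_S$, the \emph{order-$r$ decomposed bound} is
\begin{equation}\label{e:bound}
p_r=\min\Big\{\sum_Sp_S\,\E_{\theta\sim\mu_S}\cR_S(\theta)\ :\ \mu_S\sim_r\mu_{S'}\text{ for all }S,S'\Big\}.
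\end{equation}
We call the common marginals the \emph{consensus point}. If $\sum_Sp_S\cR_S=\cR_{[N]}$, as for a partition weighted by size, then $p_0\le p_1\le\dots\le p_P=p^\star$. The value $p_0$ comes from training each batch separately. By linear programming duality,
\[
p_r=\max\sum_Sp_S\min_\theta\big(\cR_S(\theta)+h_S(\theta)\big),
\]
where the $h_S$ are sums of $r$-body interactions with $\sum_Sp_Sh_S=0$. The inner minimizations are the work of the Ising machine.

For singleton batches, \eqref{e:bound} is at least as strong as order-$r$ DLBO, because a degree-$r$ monomial in the code bits involves at most $r$ parameters. Upper bounds on $p_r$ therefore apply to DLBO, whichever algorithm solves it.

\subsection{The single-sample hierarchy}

\begin{theorem}[Order needed for a nonzero bound]\label{t:order}
Let $K=2$. For every $\varepsilon\in(0,1)$ there is $L_0$ such that the following holds for each $L\ge L_0$ and all large $W$. For every dataset with inputs in $\R^d$, singleton batches give
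\[
p_r=0\qquad\text{for all }r\le(1-\varepsilon)P.
\]
\end{theorem}

The reason is that a deep network can output the parity of almost all of its own weights (Supplementary Section~\ref{s:order}). Each sample then chooses the parity it needs without changing any lower marginal. These networks ignore their input, so a batch with two different labels already excludes them. Moderate batches might therefore be expected to repair the method. Our main theorem shows that they do not.

\subsection{The rate--distortion law}

Let $h$ be the binary entropy, and let
\[
R_K(\tau)=\log_2K-h(\tau)-\tau\log_2(K-1).
\]
On $[0,1-1/K]$ this function decreases from $\log_2K$ to $0$. Let $D_K$ be its inverse, extended by $D_K(\rho)=0$ for $\rho\ge\log_2K$. It is the distortion--rate function of a uniform $K$-ary source~\cite{shannon}. Put
\[
U_\varepsilon(b)=\begin{cases}0,&b\le(1-\varepsilon)\,n/\log_2K,\\ D_K(n/b)+\varepsilon,&\text{otherwise.}\end{cases}
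\]

\begin{theorem}[Rate--distortion law for decomposed training]\label{t:law}
For every $\varepsilon\in(0,1/2]$ there are $L_0$ and $\delta>0$ such that the following holds for each $L\ge L_0$ and all large $W$. Let $x_1,\dots,x_N\in\{0,1\}^d$ be distinct, with $N\le2^{W^{1/8}/3}$.
\begin{enumerate}
\item \emph{Hidden fitting}: there is a distribution $\nu$ on $\Theta$, depending only on the inputs, with the following property. For every labelling and every nonempty $S\subseteq[N]$, some $\mu_S\sim_{\delta W^2}\nu$ is supported on networks with $\cR_S\le U_\varepsilon(|S|)$.
\item \emph{Upper bound}: for every labelling, every family of batches of size at most $b$, and every $r\le\delta W^2$,
\[
p_r\le U_\varepsilon(b).
\]
The batches may overlap and may depend on the labels.
\item \emph{Matching lower bound}: for any fixed family of batches of size $b$, independent uniform labels give
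\[
\E\,p_r\ge\E\,p_0\ge D_K(n/b).
\]
\end{enumerate}
\end{theorem}

Thus both the mean and the maximum of $p_r$ over labellings lie between $D_K(n/b)$ and $D_K(n/b)+\varepsilon$. On random labels, all of the exponentially many consensus constraints together raise the expected bound by at most $\varepsilon$. Certification begins only when a single batch carries about as many label bits as the network has parameter bits. For ternary weights and three classes, this is one sample per parameter.

For two classes and $N/n\to\infty$, random labels have expected optimal error tending to $1/2$, by part~3 with $b=N$. Batches of size $n$, $2n$ and $10n$ certify about $0$, $0.11$ and $0.32$. Since $1-1/K-D_K(\rho)$ is of order $\sqrt\rho$ near zero, an expected gap of at most a small $\gamma$ requires $b=\Omega(n/\gamma^2)$; take $\varepsilon=\gamma$ in the theorem. At that size, by the finite-class bound in~\cite[Theorem~1]{li}, training on one random batch is already $O(\gamma)$-optimal. In the encoding of~\cite{li}, even the first nonzero bound requires on the order of $n^2$ spins per call, as opposed to the intended $O(n)$.

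The theorem also limits solution recovery. Below the threshold, the marginals of $\nu$ form an optimal consensus point for every labelling at once. If $N\le(1-\varepsilon)n/\log_2K$, every labelling is realizable by part~1. Yet a network computed from this consensus point and the inputs has expected error at least $1-1/K$ on uniform labels. Optimality of the consensus point therefore gives no guarantee for a network rounded from it.

\subsection{Branching on the weights}

A \emph{box} is a product $\prod_iQ_i$ of nonempty subsets of $Q$. Its bound is \eqref{e:bound} with every $\mu_S$ supported in the box. The leaves of a branch-and-bound tree on weights or code bits are boxes that cover $\Theta$.

\begin{corollary}[Exponential branching on every dataset]\label{c:branch}
In the setting of Theorem~\ref{t:law}, fix any labelling and let $r\le\delta W^2/2$. Suppose $\Theta$ is covered by boxes whose bounds all exceed $U_\varepsilon(b)$, where each box may use its own batches of size at most $b$. Then there are at least $(q/(q-1))^{\delta W^2/2}$ boxes.
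\end{corollary}

\subsection{Arbitrary consensus statistics}

Moments can be replaced by any map $\phi:\Theta\to\R^\kappa$, with the constraint that $\E_{\mu_S}\phi$ is the same for all batches. This covers every binary encoding of the weights and every choice of shared auxiliary variables computed from them. Sharing all $N$ losses would give an exact bound, but each call would then evaluate the whole dataset. We consider maps that may depend on the data distribution but are chosen before the sample.

\begin{theorem}[The threshold does not depend on the statistics]\label{t:any}
For every $\varepsilon\in(0,1/2]$ there are $L_0$ and $\delta>0$ such that the following holds for each $L\ge L_0$ and all large $W$. Let $\mathcal P$ be a distribution of labelled binary inputs under which each input has probability at most $2^{-\sqrt W}$. Let $\phi:\Theta\to\R^\kappa$ be arbitrary, with $\kappa\le2^{\delta W^{1/8}}$. Then there is $\zeta\in\R^\kappa$ such that a batch $S$ of $b\le(1-\varepsilon)n/\log_2K$ independent samples satisfies
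\[
\Pr\big[\zeta\in\operatorname{conv}\{\phi(\theta):\cR_S(\theta)=0\}\big]\ge1-2^{-2\delta W^{1/8}}.
\]
Consequently, for any fixed family of at most $2^{\delta W^{1/8}}$ such batches, the bound with consensus on $\phi$ is zero with probability at least $1-2^{-\delta W^{1/8}}$.
\end{theorem}

No assumption is made on how the labels depend on the inputs, and $\phi$ need not be efficiently computable.

\subsection{Shallow one-bit networks}

The preceding theorems use depth to obtain sharp constants. At low order, one hidden layer suffices, and the uniform distribution on weights already gives an optimal consensus point. Consider
\[
f(x)=\sum_{j=1}^Wa_j\,\sigma(w_j\cdot x),\qquad a_j\in\{\pm1\},\quad w_j\in\{\pm1\}^d,\quad\sigma:\R\to[-1,1],
\]
with labels $\pm1$ and hinge loss $\max\{0,1-yf(x)\}$. With $w$ uniform and $g$ ranging over polynomials, let
\[
\eta_r=\min_s\ \min_{\deg g<4r}\E_w|\sigma(w\cdot x_s)-g(w)|.
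\]

\begin{proposition}[Uniform weights solve the relaxation]\label{p:shallow}
If $r\ge1$, $\eta_r>0$ and $W\ge30r/\eta_r^2$, then singleton batches give $p_r=0$ for every labelling, attained at the marginals of the uniform distribution. If $\sigma$ is continuous and nonconstant and the inputs lie in $\{\pm d^{-1/2}\}^d$, then $\eta_r\ge c(\sigma,r)>0$ for all large $d$.
\end{proposition}

In the second case the required width depends on neither $N$ nor $d$.

\section{Methods}

We turn the network into a memory. It holds almost $n$ bits, any one word can be read in a forward pass, and small sets of weights are independent of the contents. Put $m=\lfloor W^{1/8}\rfloor$ and $t_+=\max\{t,0\}$, and identify $Q$ with $\Z_q$ by reduction modulo $q$.

\subsection{Integer arithmetic with ternary parameters}

A \emph{subnetwork} is a layered ReLU network with weights and biases in $\{-1,0,1\}$. It stores an integer $t$ as the pair $(t_+,(-t)_+)$. Copying a value or forming a signed sum takes $O(1)$ neurons and layers. So do the test $\one[t\ge0]=(t+1)_+-t_+$ and, given the complemented bits, the conjunction $(1-\sum_i(1-e_i))_+$.

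\begin{lemma}[Arithmetic]\label{l:arith}
Fix $c$. On integers of magnitude at most $W^c$, subnetworks of depth $O_c(1)$ compute:
\begin{enumerate}
\item the product with a fixed integer, in width $O(m)$;
\item the quotient and remainder of a nonnegative integer by a fixed positive integer, in width $O(m^2)$;
\item the one-hot encoding of an integer in $\{0,\dots,k-1\}$, for $k\le W$, in width $O(k+m^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
All these integers have $O_c(1)$ digits in base $m$. To multiply $t$ by $\sum_ja_jm^j$, iterate $u\leftarrow mu+a_jt$ from the leading digit, using $m$ copies of $u$ and of $t$. Taking $t=1$ produces constants.

To divide by $A$, use long division. Given $0\le t<Am^{j+1}$, compute
\[
e_j=\sum_{i=1}^{m-1}\one[t-iAm^j\ge0]
\]
and replace $t$ by $t-e_jAm^j$. A stage uses $O(m)$ multiplications. The quotient is $\sum_je_jm^j$.

For $A=1$, differences of these tests indicate the base-$m$ digits of $t$. Each one-hot coordinate is a conjunction of $O(1)$ such indicators.
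\end{proof}

\subsection{Masking a block of weights}

We use coset coding~\cite{ow} with a product code. The product structure allows a column of the contents to be recovered by applying the weight matrix to just one vector.

\begin{lemma}[Masking]\label{l:mask}
For $\eta\in(0,1)$ there is $\rho>0$ such that, for all large $w$ and all $k\le(1-\eta)w$, some $G\in\Z_q^{k\times w}$ has the following property. For every $Z\in\Z_q^{k\times k}$, the equation $GMG^\top=Z$ has a solution $M\in\Z_q^{w\times w}$. In a uniformly random solution, any $(\rho w)^2$ or fewer entries are independent and uniform.
\end{lemma}

\begin{proof}
Choose $\rho<1/2$ with $h(\rho)+\rho<\eta$, and take $G$ uniformly at random. Fix a prime $p$ dividing $q$. The probability that some nonzero $c\in\Z_p^k$ gives $cG\bmod p$ at most $\rho w$ nonzero entries is at most
\[
p^k\,2^{h(\rho)w}p^{\rho w-w}\le2^{(h(\rho)+\rho-\eta)w}=o(1).
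\]
Fix $G$ for which this happens for no $p$. Every nonzero $c\in\Z_q^k$ has a multiple $(q/p)c'$ with $c'\ne0\bmod p$ for some such $p$. Hence $cG$ has more than $\rho w$ nonzero entries. Applying this to a row of $C$ and then to the columns of $CG$ shows that $G^\top CG$ has more than $(\rho w)^2$ nonzero entries whenever $C\ne0$.

Let $J$ be a set of at most $(\rho w)^2$ positions, and consider the homomorphism $M\mapsto(GMG^\top,M_J)$. A character that is trivial on its image corresponds to a pair $(C,E)$ with $E$ supported on $J$ and $G^\top CG+E=0$. This forces $C=0$ and $E=0$. The homomorphism is therefore onto, and its fibers have equal size.
\end{proof}

\subsection{A hidden memory inside the network}

A \emph{memory} $z$ consists of $B$ words $z_0,\dots,z_{B-1}\in\Z_q^m$. A \emph{hash} maps an input $x$ and a seed $\omega$ of at most $m^5$ bits to an address $\beta\in\Z_B$ and a table $t\in\Z_K^{[m]\times\Z_q}$. It is \emph{$c$-admissible} if it has the form $H_2(H_1(x),\omega)$ for subnetworks $H_1,H_2$ of depth at most $c$ and width at most $m^7$. The hash and memory define the predictor
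\begin{equation}\label{e:pred}
g_{z,\omega}(x)=t(z_\beta),\qquad\text{where}\quad t(u)=\sum_{i=1}^mt_{i,u_i}\bmod K.
\end{equation}
For a uniform table, the values $t(u)$, $u\in\Z_q^m$, are uniform and pairwise independent. Indeed, each of two distinct words uses a table entry that the other does not.

\begin{lemma}[Hidden memory]\label{l:mem}
For $\eta\in(0,1)$ and $c$ there are $L_0$ and $\delta>0$ such that, for each $L\ge L_0$ and all large $W$, some $B$ with
\begin{equation}\label{e:cap}
(1-\eta)n\le Bm\log_2q\le n
\end{equation}
has the following property. For every $c$-admissible hash, one can choose a set $I$ of parameter positions and fix all parameters outside $I$ so that, for every $z$ and $\omega$, there is a distribution on $Q^I$ under which:
\begin{enumerate}
\item the network always computes $g_{z,\omega}$ on $\{0,1\}^d$;
\item any $\delta W^2$ or fewer parameters in $I$ are independent and uniform.
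\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Layout.} Each layer has $\Gamma$ \emph{storage groups} of $w$ neurons and $C_0w$ \emph{control} neurons, where $w=\lfloor W/(\Gamma+C_0)\rfloor$. The constant $C_0$ depends only on $q$, as checked below. Choose $\Gamma$ with $\Gamma/(\Gamma+C_0)\ge1-\eta/5$. Let $k$ be the largest multiple of $m$ not exceeding $(1-\eta/5)w$. Take $G$ and $\rho$ from Lemma~\ref{l:mask} with $\eta/5$, and represent the entries of $G$ in $\{0,\dots,q-1\}$.

A \emph{block} is the weight matrix $M$ from a storage group, its \emph{source}, to a storage group in the next layer, its \emph{target}. Its contents are $GMG^\top\bmod q$. We cut each column of the contents into $k/m$ words. A \emph{window} is a range of consecutive layers together with the blocks between them. All unspecified parameters are zero.

\emph{Reading a column.} Suppose the control neurons hold one-hot encodings of a block $M$ in a window and of a column index $j$. They compute $v=G^\top e_j$. Put $A=q^2w$ and $A'=4qwA$. For each storage group in the window they also compute an offset: $0$ for the source of $M$, $A$ for its target, and $-A'$ for every other group. They carry these values through the window. Neuron $a$ of each group receives $v_a$ plus the offset of its group, in addition to its input through the blocks.

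Every block maps $v$ to a vector with entries of magnitude less than $A$. Proceeding layer by layer, we obtain the following activations.
\begin{itemize}
\item Before the source layer, all storage neurons are zero.
\item In the source layer, the source holds $v$ and the other groups are zero.
\item In the next layer, the target holds $Mv+v+A\one$, with entries in $(0,3A)$. The other groups are zero, since $A+q<A'$.
\item All later storage neurons are zero, since $3qwA+q<A'$.
\end{itemize}
Use $w$ control neurons to add up all groups over the window, coordinate by coordinate. Subtracting $2v$ leaves $u=Mv+A\one$. As $q$ divides $A$, the integer vector $Gu$ is congruent modulo $q$ to column $j$ of the contents. Its entries lie in $[0,A']$.

\emph{Reading a word.} Lemma~\ref{l:arith} converts an address into one-hot encodings of a block, a column, and a word within the column. Let $e$ be the indicator of one of these $k/m$ words. Replace each entry $(Gu)_a$ of that word by $((Gu)_a-A'(1-e))_+$. Adding the words and reducing the $m$ results modulo $q$ gives the addressed word.

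\emph{Assembly.} The network first computes $H_1(x)$. It then reads $\omega$, which is stored, padded with zeros, in the first column of the contents of one block in a two-layer window. This requires at most $m^5$ reductions modulo $q$. Next it computes $(\beta,t)$ and reads $z_\beta$ from the main window, whose blocks hold $z$. Finally, it selects the entries $t_{i,(z_\beta)_i}$ by the same gating, adds them, and reduces modulo $K$.

\emph{Resources.} Multiplication by $G$ or $G^\top$ uses $q-1$ copies of each input and hence $O(qw)$ neurons. The accumulators, one-hot encodings and word selection use $O(w)$ neurons, since each of the $k/m$ products $A'(1-e)$ has width $O(m)$. All other operations together have width $O(m^7)+O(L\Gamma^2m)$, which is below $w$ for large $W$. Thus $C_0$ does not depend on $\Gamma$ or $L$.

The integers in these operations are at most $W^4$ for large $W$. Hence only $O_c(1)$ layers lie outside the main window, and
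\[
Bm=(L-O_c(1))\Gamma^2k^2\ge(L-O_c(1))(1-\eta/5)^4(1-o(1))W^2.
\]
For large $L$ this is at least $(1-\eta)P$, and it is at most $P$. This proves \eqref{e:cap}.

Let $I$ consist of the seed block and the blocks of the main window. Draw each block independently and uniformly among the matrices with the required contents. Lemma~\ref{l:mask} gives the second claim with $\delta=\rho^2/(2\Gamma+2C_0)^2$.
\end{proof}

Hiding the seed is what allows Theorem~\ref{t:law} to hold for all batches at once. Each batch may use a hash function suited to its own samples without changing any shared marginal.

\section{Conclusion}

For deep quantized ReLU networks, decomposition with consensus on the weights certifies nothing until one subproblem contains about as much label information as the network can store. Beyond that point, its best bound follows the distortion--rate function. These results are consistent with the convergence and full-order exactness theorems of~\cite{li}, since they concern the value of the relaxation to which those algorithms converge.

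The sharp results are asymptotic, and we have not optimized $L_0$ or $\delta$. They do not describe the very small networks in the experiments of~\cite{li}, and they do not exclude good heuristic performance from a particular initialization. They also do not cover regularized objectives, or overlapping batches that share moments of hidden activations. Whether either change lowers the threshold remains open.

\begin{thebibliography}{99}
\bibitem{li} W.~Li, C.~Wang, H.~Zhu, Q.~Gao, Y.~Ma, H.~Wei, and K.~Wen. Towards provable and scalable training of quantized neural networks with Ising optimization. arXiv:2506.18240.
\bibitem{burer} S.~Burer. On the copositive representation of binary and continuous nonconvex quadratic programs. \emph{Math. Program.} 120, 2009.
\bibitem{rw} R.~T. Rockafellar and R.~J.-B. Wets. Scenarios and policy aggregation in optimization under uncertainty. \emph{Math. Oper. Res.} 16, 1991.
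\bibitem{cs} C.~C. Car{\o}e and R.~Schultz. Dual decomposition in stochastic integer programming. \emph{Oper. Res. Lett.} 24, 1999.
\bibitem{cdx} D.~Cifuentes, S.~S. Dey, and J.~Xu. Lagrangian dual for integer optimization with zero duality gap that admits decomposition. \emph{IPCO}, 2025. arXiv:2411.12085.
\bibitem{shannon} C.~E. Shannon. Coding theorems for a discrete source with a fidelity criterion. \emph{IRE Nat. Conv. Rec.}, 1959.
\bibitem{ow} L.~H. Ozarow and A.~D. Wyner. Wire-tap channel II. \emph{AT\&T Bell Lab. Tech. J.} 63, 1984.
\bibitem{ad} G.~Angulo and S.~S. Dey. Decomposition of sparse integer programs via nonlinear edge encodings and column-and-row generation. arXiv:2609.05665.
\bibitem{ar} P.~Austrin and K.~Risse. Sum-of-squares lower bounds for the minimum circuit size problem. \emph{CCC}, 2023. arXiv:2311.12994.
\bibitem{raz} A.~A. Razborov. Pseudorandom generators hard for $k$-DNF resolution and polynomial calculus resolution. \emph{Ann. of Math.} 181, 2015.
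\bibitem{harel} I.~Harel, W.~M. Hoza, G.~Vardi, I.~Evron, N.~Srebro, and D.~Soudry. Provable tempered overfitting of minimal nets and typical nets. \emph{NeurIPS}, 2024. arXiv:2410.19092.
\bibitem{dp} M.~Dietzfelbinger and R.~Pagh. Succinct data structures for retrieval and approximate membership. \emph{ICALP}, 2008.
\bibitem{porat} E.~Porat. An optimal Bloom filter replacement based on matrix solving. \emph{CSR}, 2009.
\bibitem{siegel} A.~Siegel. On universal classes of extremely random constant-time hash functions. \emph{SIAM J. Comput.} 33, 2004.
\bibitem{bivw} A.~Bogdanov, Y.~Ishai, E.~Viola, and C.~Williamson. Bounded indistinguishability and the complexity of recovering secrets. \emph{CRYPTO}, 2016.
\bibitem{mp} M.~Minsky and S.~Papert. \emph{Perceptrons}. MIT Press, 1969.
\bibitem{forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. Syst. Sci.} 65, 2002.
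\bibitem{ah} P.~Austrin and J.~H{\aa}stad. Randomly supported independence and resistance. \emph{SIAM J. Comput.} 40, 2011.
\bibitem{ill} R.~Impagliazzo, L.~A. Levin, and M.~Luby. Pseudo-random generation from one-way functions. \emph{STOC}, 1989.
\bibitem{od} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\end{thebibliography}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{supp.\arabic{section}}
\begin{center}{\Large\bfseries Supplementary Information}\end{center}

\section{Extended Related Work}\label{s:related}

\subsection{Dual Decomposition and Moment Consensus}

Cifuentes, Dey and Xu~\cite{cdx} study consensus on monomials for general block-structured integer programs. They prove exactness at the last level and approximation guarantees for packing and covering problems. Angulo and Dey~\cite{ad} use polynomial threshold arguments to prove lower bounds for particular families of linking functions. Li et al.~\cite{li} note, with a three-bit parity example, that second moments do not determine a distribution. Our results concern the value of the relaxation for a fixed standard architecture and arbitrary labels. We know of no earlier determination of its dependence on batch size.

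\subsection{Lower Bounds for Every Target Function}

The closest result in spirit is due to Austrin and Risse~\cite{ar}, following a program of Razborov~\cite{raz}. For every Boolean function, and for $s$ at least a suitable polynomial in the input length, sum-of-squares needs degree $\Omega(s^{1-\epsilon})$ to refute the existence of a circuit of size $s$. We share their idea of fixing part of the model so that the rest acts as a generator of labels. The relaxations differ. Theirs includes the internal values on all inputs, whereas ours solves each batch exactly, whatever degree that requires. Neither bound implies the other. In our setting the order is linear in the model size, and both the batch threshold and the value have sharp leading constants.

\subsection{Memorization, Hashing, and Secret Sharing}

Memorization with an optimal leading number of binary weights was proved by Harel et al.~\cite{harel}, for threshold networks with suitably chosen widths. Capacity alone controls only $p_0$. Bounding $p_r$ requires the solutions for different batches to have identical marginals, and Lemma~\ref{l:mem} achieves this at almost no cost in capacity.

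Hashing keys into small buckets and solving each bucket is standard in retrieval data structures~\cite{dp,porat}. Obtaining independence from table entries private to each key is an idea of Siegel~\cite{siegel}. The masking is the coset coding of Ozarow and Wyner~\cite{ow}, and $\sim_r$ is the bounded indistinguishability of~\cite{bivw}. The role of parity goes back to Minsky and Papert~\cite{mp}. Theorem~\ref{t:any} adapts Forster's sign-rank method~\cite{forster} to many simultaneous constraints. The separation argument in Proposition~\ref{p:shallow} follows Austrin and H{\aa}stad~\cite{ah}.

\section{Proof of the Single-Sample Bound}\label{s:order}

\begin{proof}[Proof of Theorem~\ref{t:order}]
Set all weights leaving the inputs to zero. Let $E=\lceil4/\varepsilon\rceil$, and let $w\le W-\sqrt W$ be the largest integer with $w\equiv1\pmod4$. Reserve $w$ neurons per layer for storage. The other neurons compute the constants $A_j=(4w)^j$, $0\le j\le E$, in $O_E(1)$ layers by Lemma~\ref{l:arith}, and carry them forward.

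Divide all but $O_E(1)$ layers into $T$ stages of $E+1$ layers. In each stage the storage activations are
\[
a^{(0)}=\one,\qquad a^{(j)}=M^{(j)}a^{(j-1)}+A_j\one\quad(1\le j\le E),
\]
with free matrices $M^{(j)}\in\{\pm1\}^{w\times w}$. By induction the entries of $a^{(j)}$ are odd and lie in $(0,2A_j)$, because $w$ is odd and $2wA_{j-1}=A_j/2$. In particular, ReLU does not change them. If column $i$ of $M^{(j)}$ has $c_i$ negative entries, then
\[
\one^\top a^{(j)}=\sum_i(w-2c_i)a_i^{(j-1)}+wA_j\equiv\one^\top a^{(j-1)}+2\sum_ic_i\pmod4.
\]
The sum of $\one^\top a^{(E)}$ over all stages is therefore congruent to $T+2c$ modulo $4$, where $c$ is the total number of negative free weights. This sum is at most $W^{E+2}$ for large $W$. One neuron accumulates it, and $O_E(1)$ final layers output $c\bmod2$.

There are $TEw^2>(1-\varepsilon)P$ free weights when $L$ and $W$ are large. For sample $s$, draw them uniformly subject to $c\equiv y_s\pmod2$. The loss is zero, and every proper subset of the free weights is uniform for either label.
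\end{proof}

\section{Proof of the Rate--Distortion Law}\label{s:law}

\subsection{An admissible hash with bounded independence}

\begin{lemma}[Hashing]\label{l:hash}
There is an absolute constant $c$ such that the following holds for each fixed $C$ and all large $W$. Let $X\subseteq\{0,1\}^d$ have at most $2^{m/2}$ elements, and let $B\le W^3$. There are a $c$-admissible hash and a distribution of seeds under which the addresses $(\beta(x))_{x\in X}$ and the tables $(t(x))_{x\in X}$ form two independent families, each uniform and $Cm$-wise independent.
\end{lemma}

\begin{proof}
A random linear map $\Z_2^d\to\Z_2^m$ is injective on $X$ with positive probability. Let $H_1$ compute such a map.

Put $\ell=\lceil Cm\rceil$ and $j=\lceil\log_2(2\ell)\rceil$. Let $\chi$ indicate the zero set of a random affine map $\Z_2^m\to\Z_2^j$. By pairwise independence, $\chi$ equals $1$ at a given point and $0$ at $\ell$ given other points with probability at least
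\[
2^{-j}(1-\ell2^{-j})\ge\frac1{8\ell}.
\]
Take $8\ell(\ell+1)m$ independent copies $\chi_i$. They all fail on a given tuple with probability at most $e^{-(\ell+1)m}$, and there are at most $2^{(\ell+1)m}$ tuples. We can thus fix the $\chi_i$ so that every point is separated in this way from any $\ell$ others.

For independent uniform $a_i\in\Z_A$, the values $\sum_ia_i\chi_i(H_1(x))\bmod A$ are uniform and $\ell$-wise independent, because each of $\ell$ inputs has a coefficient that the others do not use. Use one such sum with $A=B$ for the address, and an independent sum with $A=K$ for each table entry.

The seed lists all coefficients in binary and has $O(m^4)\le m^5$ bits. By Lemma~\ref{l:arith}, the $\chi_i$ are computed in width $O(m^5\log m)$. To form a sum, take conjunctions of seed bits with the $\chi_i$, add within each binary position, multiply by powers of two, add, and reduce. All integers are at most $W^4$, so the depth is an absolute constant.
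\end{proof}

\subsection{Proof of Theorem~\ref{t:law}}

\begin{proof}
Choose $\alpha\ge1$ with $D_K(1/\alpha)\ge1-1/K-\varepsilon$. Let $\eta\le1/2$ be small in terms of $\varepsilon$. Apply Lemma~\ref{l:mem} to the hash of Lemma~\ref{l:hash} with $C=2\alpha\log_2q+2$. Let $\nu$ be uniform on the positions in $I$ and take the fixed values elsewhere. For part~1 it suffices to find, for each labelled batch $S$ of size $b$, a seed and a memory whose predictor \eqref{e:pred} has error at most $U_\varepsilon(b)$ on $S$.

If $b>\alpha n$, fix any memory. Under a random seed each prediction is uniform, so some seed has error at most $1-1/K\le D_K(n/b)+\varepsilon$. Assume from now on that $b\le\alpha n$.

\emph{Bucket sizes.} Call the samples with a given address a bucket. Its expected size is $\lambda=b/B\le2\alpha m\log_2q$. Put $\Lambda=\lceil\lambda+\eta m\rceil\le Cm$. The fiftieth central moment of the size equals that of a binomial variable and is $O(m^{25})$. A bucket therefore exceeds $\Lambda$ with probability $O(m^{-25})$. Since $B\le W^3=O(m^{24})$, we can fix the address part of the seed so that no bucket exceeds $\Lambda$.

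\emph{Fitting one bucket.} Put
\[
\rho=\frac{(\log_2q-\eta)m}{\Lambda},\qquad e=\lceil\Lambda D_K(\rho)\rceil.
\]
As $\rho$ is bounded away from zero, $e/\Lambda\le1-1/K$ for large $m$. Hence $R_K(e/\Lambda)\le\rho$.

The tables within a bucket are independent and uniform. The vectors of predictions made on the bucket by the $q^m$ possible words are therefore uniform and pairwise independent. A given word makes at most $e$ errors with probability at least
\[
\binom\Lambda e(K-1)^eK^{-\Lambda}\ge\frac{2^{-\Lambda R_K(e/\Lambda)}}{\Lambda+1}\ge\frac{q^{-m}\,2^{\eta m}}{\Lambda+1},
\]
since a bucket smaller than $\Lambda$ only increases this probability. By Chebyshev's inequality, no such word exists with probability at most $(\Lambda+1)2^{-\eta m}$. A union bound gives a seed for which every bucket has such a word. Storing these words gives error at most $Be/b=e/\lambda$.

\emph{Evaluating the error.} If $b\le(1-\varepsilon)n/\log_2K$, then \eqref{e:cap} gives
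\[
\lambda\log_2K\le\frac{1-\varepsilon}{1-\eta}\,m\log_2q.
\]
For small $\eta$ and large $m$ it follows that
\begin{equation}\label{e:slack}
\Lambda\log_2K\le(\log_2q-\eta)m.
\end{equation}
Thus $\rho\ge\log_2K$ and $e=0$.

Otherwise $n/b\le2\log_2K$ and $\lambda\ge m\log_2q/(2\log_2K)$. Then $\Lambda/\lambda=1+O(\eta)$ and, by \eqref{e:cap}, $\rho=n/b+O(\eta)$. Uniform continuity of $D_K$ gives $e/\lambda\le D_K(n/b)+\varepsilon$ for small $\eta$ and large $m$. This proves part~1. Part~2 follows because the $\mu_S$ are feasible in \eqref{e:bound} and $U_\varepsilon$ is nondecreasing.

\emph{The lower bound.} Let $\hat\theta$ minimize $\cR_S$. Let $\hat y_s$ be its prediction on $x_s$, replaced by $0$ if it is not a label; this replacement cannot increase the error. Put $\tau_s=\Pr[\hat y_s\ne y_s]$, with average $\bar\tau$ over $S$. Writing $\mathrm I$ for mutual information, independence of the labels, Fano's inequality and convexity of $R_K$ on $[0,1]$ give
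\[
n\ge\mathrm I(y_S;\hat\theta)\ge\sum_{s\in S}\mathrm I(y_s;\hat y_s)\ge\sum_{s\in S}R_K(\tau_s)\ge bR_K(\bar\tau).
\]
Hence $\E\min_\theta\cR_S\ge\bar\tau\ge D_K(n/b)$. Averaging over the batches proves part~3.
\end{proof}

\subsection{Proof of Corollary~\ref{c:branch}}

\begin{proof}
Use the distributions $\nu$ and $\mu_S$ just constructed. Suppose a box has positive $\nu$-measure and restricts at most $\delta W^2/2$ positions of $I$. It contains the fixed values outside $I$, so it has the same measure under every $\mu_S$. After conditioning on the box, the $\mu_S$ still have equal $r$-marginals. The bound of the box is then at most $U_\varepsilon(b)$, contrary to assumption.

Every box of positive measure thus restricts more than $\delta W^2/2$ positions of $I$, and has measure at most $(1-1/q)^{\delta W^2/2}$. The measures sum to at least one.
\end{proof}

\section{Proof for Arbitrary Consensus Statistics}

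We use two published results.

\begin{fact}[Leftover hashing~\cite{ill}]\label{f:lhl}
Let $H$ be a random function with uniform, pairwise independent values in a set of size $Y$. Let $x$ be independent of $H$ and take each value with probability at most $p$. Averaged over $H$, the total variation distance between the law of $H(x)$ and the uniform law is at most $\frac12\sqrt{Yp}$.
\end{fact}

\begin{fact}[Radial isotropic position~\cite{forster}]\label{f:forster}
Let $V\subset\R^k$ be finite, with $|V|\ge k$ and any $k$ of its vectors linearly independent. There is an invertible matrix $T$ such that the vectors $u=Tv/\|Tv\|$ satisfy $\E_{v\in V}uu^\top=\mathrm{Id}/k$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{t:any}]
It suffices to treat the largest permitted $b$. Choose $\eta$, $B$ and $\Lambda$ as in Section~\ref{s:law}, so that \eqref{e:slack} holds.

\emph{A fixed hash.} Let the address and the table entries be independent random affine functions of $x$, modulo $B$ and $K$ respectively. Their values are pairwise independent on $\{0,1\}^d$, because two distinct inputs differ by $\pm1$ in some coordinate. The range has size $BK^{mq}=2^{O(m)}$. By Fact~\ref{f:lhl}, some fixed choice makes $(\beta(x),t(x))$ uniform up to distance $2^{-\sqrt W/3}$ under $\mathcal P$.

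This hash needs no seed and is admissible with absolute depth. Indeed, one neuron sums the inputs for each binary position of the coefficients, and Lemma~\ref{l:arith} does the rest. Lemma~\ref{l:mem} now gives a network $\theta(z)$ computing \eqref{e:pred} for each memory $z$. By coupling each sample separately, we may treat the pairs $(\beta_s,t_s)$ as exactly uniform, at a cost of $b2^{-\sqrt W/3}$ in probability. The triples $(\beta_s,t_s,y_s)$ remain independent.

\emph{The common point.} Put $\psi(z)=(1,\phi(\theta(z)))\in\R^k$, where now $k=\kappa+1$. There are more than $k$ memories. Assume first that any $k$ of these vectors are linearly independent. Fact~\ref{f:forster} gives unit vectors $u(z)=T\psi(z)/\|T\psi(z)\|$ with $\E_zuu^\top=\mathrm{Id}/k$. Let $\bar u=\E_zu(z)$. Then
\[
T^{-1}\bar u=\E_z\frac{\psi(z)}{\|T\psi(z)\|}
\]
is a positive multiple of a vector $(1,\zeta)$. This defines $\zeta$ without reference to the sample.

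\emph{Imposing the samples one at a time.} By a Chernoff bound, no bucket exceeds $\Lambda$, except with probability $Be^{-\Omega(m)}$. Condition on such addresses. Let $\cA_s$ be the set of memories that fit the first $s$ samples. It is a product of sets of words, one for each bucket. Put $F(z)=(1,u,uu^\top)$, which has Euclidean norm $\sqrt3$, and put $\xi=2^{-\eta m/3}$.

Condition on the first $s-1$ samples, and suppose every factor of $\cA_{s-1}$ has at least $2^{\eta m}/2$ words. For each label $y$, define
\[
\Delta_y=\E_{z\in\cA_{s-1}}\Big[F(z)\big(K\,\one[t_s(z_{\beta_s})=y]-1\big)\Big].
\]
Over the uniform table $t_s$, the scalar factors have mean zero and variance $K-1$. They are uncorrelated for memories with different words at address $\beta_s$. Hence $\E\|\Delta_y\|^2\le6K2^{-\eta m}$. Except with probability $6K^2\xi$, we have $\|\Delta_y\|\le\xi$ for all $y$, and in particular for $y=y_s$.

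With $a=K|\cA_s|/|\cA_{s-1}|$, the first coordinate of $\Delta_{y_s}$ is $a-1$. So $|a-1|\le\xi$, the set $\cA_s$ is nonempty, and
\[
\Delta_{y_s}=a\,\E_{\cA_s}F-\E_{\cA_{s-1}}F,\qquad
\|\E_{\cA_s}F-\E_{\cA_{s-1}}F\|\le3\xi.
\]
As long as these events hold, every factor keeps at least $q^m((1-\xi)/K)^\Lambda\ge2^{\eta m}/2$ words by \eqref{e:slack}. The induction therefore continues. With total failure probability $2^{-\Omega(m)}$, the set $\cA=\cA_b$ satisfies
\[
\|\E_\cA F-\E_zF\|\le3b\xi\le\frac1{2k}.
\]
For small $\delta$, the last inequality holds and the failure probability is at most $2^{-2\delta W^{1/8}}$.

\emph{Exact matching.} Put $\Sigma=\E_\cA uu^\top$ and $u_\cA=\E_\cA u$. Then $\Sigma\succeq\mathrm{Id}/(2k)$ and $\|\bar u-u_\cA\|\le1/(2k)$. The weights
\[
c(z)=1+u(z)^\top\Sigma^{-1}(\bar u-u_\cA)
\]
are thus nonnegative, and $\E_\cA[c\,u]=\bar u$. Applying $T^{-1}$ writes $(1,\zeta)$ as a nonnegative combination of the $\psi(z)$ with $z\in\cA$. The first coordinate shows that this combination is convex. Every network $\theta(z)$ in it fits the batch.

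\emph{Removing general position.} Approximate the points $\phi(\theta(z))$ by a sequence of configurations in general position. The resulting points $\zeta_j$ lie in the convex hulls of these configurations, so they are bounded. There are finitely many possible batches. Along a subsequence, $\zeta_j$ therefore converges and the set of batches for which the conclusion holds is constant. Membership in a convex hull passes to the limit.

The final assertion of the theorem is a union bound.
\end{proof}

\section{Proof for Shallow One-Bit Networks}

\begin{proof}[Proof of Proposition~\ref{p:shallow}]
Fix a sample $(x,y)$. By $L^1$ duality there is $\psi:\{\pm1\}^d\to[-1,1]$, orthogonal to all polynomials of degree less than $4r$, with $\E\,\psi(w)\sigma(w\cdot x)\ge\eta_r$. Draw the pairs $(a_j,w_j)$ independently with density $1+ya\psi(w)$ relative to the uniform law. The resulting distribution $\mu$ has uniform $4r$-marginals, and $\E_\mu yf(x)\ge W\eta_r\ge2$. Hoeffding's inequality gives
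\begin{equation}\label{e:hoeff}
\mu\big(yf(x)<1\big)\le e^{-W\eta_r^2/8}<\tfrac14\,9^{-r}.
\end{equation}

Suppose no distribution on $\{yf(x)\ge1\}$ has uniform $r$-marginals. Separation then gives a polynomial $g$ of degree at most $r$ in the weights that has uniform mean zero and is positive on this set. Normalize $\E g^2=1$. Bonami's inequality~\cite[Chapter~9]{od} states that $\E g^4\le9^r(\E g^2)^2$ under the uniform law, and the first four moments of $g$ are the same under $\mu$. H\"older's inequality gives $\E_\mu|g|\ge3^{-r}$. By Cauchy--Schwarz,
\[
\tfrac12\,3^{-r}\le\E_\mu(-g)_+\le\sqrt{\mu(g<0)}.
\]
This contradicts \eqref{e:hoeff}, and the first claim follows.

For the second claim, change signs so that $x=d^{-1/2}\one$. By symmetrization, the best approximation can be taken to be a univariate polynomial $g_d$ in $w\cdot x$ of degree less than $4r$. Suppose its error tends to zero along a sequence of dimensions. By the central limit theorem and convergence of moments, $\E|g(w\cdot x)|$ converges to the Gaussian $L^1$ norm of $g$, uniformly over bounded sets of coefficients. The coefficients of $g_d$ are therefore bounded. A subsequence converges to a polynomial at Gaussian $L^1$ distance zero from $\sigma$. This is impossible, since $\sigma$ is continuous, bounded and nonconstant.
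\end{proof}

\end{document}
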